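# Learning Acyclic Horn Sentences With an Optimal Number of Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's algorithm learns a positive acyclic Horn sentence with $m$ clauses over $n$ variables using $m+1$ equivalence queries and $O(mn)$ requests for hints. We give a deterministic polynomial time algorithm that needs only $O(s\log(2mn/s))$ requests, where $s$ is the size of the sentence, and we show that this bound is optimal. The algorithm has an incremental version. If only "meaningful" requests are answered reliably, a randomized algorithm needs $O(m\sqrt{n\log n})$ additional requests, and the exponent of $n$ cannot be lowered if one-way functions exist. For cyclic sentences $O(mn)$ requests suffice, and a single cycle of length two makes nearly that many necessary.

## 1 Introduction

A hint is an intermediate variable in a derivation from an unknown Horn sentence. Angluin [3, Theorem 6] showed that positive acyclic Horn sentences can be learned in polynomial time from equivalence queries and requests for hints. If the sentence has $m$ clauses over $n$ variables, her algorithm *HL* makes at most $m+1$ equivalence queries and $O(mn)$ requests. The number of requests can be quadratic in the size $s$ of the sentence.

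Later work achieved polynomial time with other queries or for other classes, but did not lower this count. Angluin, Frazier, and Pitt [4] learn all Horn sentences from assignments, with $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. Frazier and Pitt [12] give a polynomial time algorithm with clauses as examples and no hints, and Arias, Balcázar, and Tîrnăucă [6] give one using closure queries. Arimura [7] extends learning with hints to a first order class, with a number of requests quadratic in $m$. The closest result to ours is Angluin's algorithm for debugging acyclic graphs [2], as described in [3, Section 6]. It uses $O(\log n)$ queries per clause when all clauses and counterexamples have two literals.

Our main result, Theorem 6, is that all positive acyclic Horn sentences can be learned up to logical equivalence with $O(\log n)$ queries per literal. More precisely, let

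$$I=s\log(2mn/s)\le s\log 2n .$$

Then $m+1$ equivalence queries and $O(I)$ requests suffice, however the teacher chooses the hints. The main step is a binary search over closed sets that locates a missing clause with $\lfloor\log n\rfloor+1$ requests.

Angluin's theorem also lets the teacher answer "meaningless" requests arbitrarily. Our binary search may make such requests, so we give a second algorithm for that setting. It improves her bound under exactly her hypotheses. We also treat cyclic sentences, which she handled only by restricting the hints. The table gives the total number of queries for polynomial time learners.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Acyclic, all requests answered | $O(I)$ | $\Omega(I)$ |
| Acyclic, only meaningful requests answered | $O(I+m\sqrt{n\log n})$ expected | $mn^{1/2-\epsilon}$, if one-way functions exist |
| Cyclic, either kind of teacher | $O(mn)$ | $\Omega(mn/\log n)$ |

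The lower bounds, with the ranges of parameters in which they hold, appear in Appendices A, B, and C.

## 2 Preliminaries

### 2.1 Horn sentences and derivations

Let $V$ be a set of $n\ge2$ variables. A *clause* $(A\to z)$ has a set $A\subseteq V$ of *antecedents* and a *consequent* $z\in V-A$. Its *length* is $|A|+1$. A *sentence* is a set of clauses, read as their conjunction, and its *size* is the sum of their lengths. Thus all our sentences are positive, as in Theorem 6 of [3]. We write $\log$ for the logarithm to base 2.

The *graph* of a sentence has an edge from each antecedent of each clause to the consequent of that clause. We say $x$ *precedes* $w$ if the graph has a path of positive length from $x$ to $w$. The sentence is *acyclic* if no variable precedes itself.

A set $Y\subseteq V$ is *$\phi$-closed* if it contains the consequent of every clause of $\phi$ whose antecedents it contains. The least $\phi$-closed superset of $A$ is denoted $\mathrm{cl}_\phi(A)$. Forward chaining computes it in polynomial time, and $\phi$ implies $(A\to z)$ exactly when $z\in\mathrm{cl}_\phi(A)$ [3, Lemma 1].

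A *derivation-DAG* of $(A\to z)$ from $\phi$ is an acyclic graph on a subset of $V$ containing $z$, in which every node has a path to $z$. Each node $x$ must either belong to $A$ and have no incoming edges, or have a set $S$ of immediate predecessors such that $(S\to x)$ is in $\phi$.

### 2.2 Maximal closed sets

The following procedure uses a known sentence $\phi$ and makes no queries.

**The procedure *Avoid*$(Y,W,w)$**

The input consists of $\phi$-closed sets $Y\subseteq W$ and a variable $w\in W-Y$.

1. Let $U=Y$.
2. For each $u\in W$ in turn, if $w\notin\mathrm{cl}_\phi(U\cup\{u\})$, replace $U$ by $\mathrm{cl}_\phi(U\cup\{u\})$.
3. Return $U$.

**Lemma 1** *Let $U$ be the output of Avoid$(Y,W,w)$.*

*(a) The set $U$ is $\phi$-closed, $Y\subseteq U\subseteq W-\{w\}$, and $w\in\mathrm{cl}_\phi(U\cup\{u\})$ for every $u\in W-U$.*

*(b) If $\phi$ is acyclic, $x\in W-U$, and $x\ne w$, then Avoid$(U,W,x)$ properly contains $U$.*

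Since $W$ is closed, $U$ stays inside $W$. If $u$ is rejected in step 2, then $w\in\mathrm{cl}_\phi(U\cup\{u\})$, and this remains true as $U$ grows. This gives (a).

If (b) fails, two applications of (a) give $w\in\mathrm{cl}_\phi(U\cup\{x\})$ and $x\in\mathrm{cl}_\phi(U\cup\{w\})$. Because $U$ is closed, each clause that adds a variable in forward chaining from $U\cup\{x\}$ has an antecedent outside $U$. That antecedent is $x$ or a variable added earlier. By induction $x$ precedes every added variable, including $w$. Symmetrically, $w$ precedes $x$, which contradicts acyclicity. Q.E.D.

Part (b) is a form of the well-known anti-exchange property of acyclic closure systems; see Wild [19].

## 3 Formalization of the learning problem

We use the model of [3]. The unknown sentence $\phi_*$ has $m\ge1$ clauses and size $s$. The learner knows only $V$. We write $\mathrm{cl}_*$ for closure under $\phi_*$.

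There is also an unknown *meaning structure* $M$. This is a family of subsets of $V$ that is closed under taking subsets and under $\mathrm{cl}_*$. A clause is *meaningful* if its set of antecedents is in $M$. Two sentences are *$M$-equivalent* if they imply the same meaningful clauses. For $M=2^V$ this is logical equivalence.

**Equivalence queries.** The learner proposes a sentence. The teacher either confirms that it is $M$-equivalent to $\phi_*$, or returns a meaningful clause implied by just one of the two sentences. This *counterexample* is *positive* if $\phi_*$ implies it, and *negative* otherwise.

**Requests for hints.** The learner proposes a clause $(A\to z)$. Call it a *one-step* clause if $\phi_*$ contains some $(B\to z)$ with $B\subseteq A$. A truthful reply is *no* if $\phi_*$ does not imply the clause, and *one step* if it is a one-step clause. Otherwise a truthful reply is a *hint*, which is any variable outside $A\cup\{z\}$ that occurs in some derivation-DAG of the clause from $\phi_*$. In particular, a hint belongs to $\mathrm{cl}_*(A)-A$ and precedes $z$ in the graph of $\phi_*$.

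Meaningful requests must be answered truthfully, and other requests may be answered in any way. We call the teacher *candid* if every request is answered truthfully. When $M=2^V$, every teacher is candid. The teacher's choices may depend on the entire preceding dialogue.

## 4 The learning algorithm

### 4.1 From a lead to a clause

Let $\phi$ be the current hypothesis. A *lead* is a one-step clause $(U\to w)$ such that $U$ is $\phi$-closed. We extract a clause of $\phi_*$ from a lead by recursive halving, a standard way of finding a minimal set with a monotone property (compare Junker [15]).

Define $g(k)=k\log(2n/k)$. This function is concave, and $g(n)\ge g(1)=\log 2n$. Hence

$$g(k)\ge\log 2n\quad(1\le k\le n),\qquad\qquad \sum_{C\in\phi_*}g(\mathrm{length}(C))\le I. \tag{1}$$

**The procedure *Shrink*$(U\to w)$**

1. Let $S=U$. If $U$ is nonempty, process the block $U$ by step 2.
2. To process a block $B$, request a hint for $((S-B)\to w)$. If the reply is *one step*, replace $S$ by $S-B$. Otherwise, if $|B|>1$, split $B$ as evenly as possible into two blocks and process them in turn.
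3. When processing is complete, return $(S\to w)$.

**Lemma 2** *Given a one-step clause $(U\to w)$ and truthful replies, Shrink returns a clause $(S\to w)$ of $\phi_*$ with $S\subseteq U$. If that clause has length $k$, it makes $O(g(k))$ requests.*

The clause $(S\to w)$ is a one-step clause throughout. Say a block *fails* if the reply for it is not *one step*. Every element of the final $S$ failed as a singleton block. So $S$ is minimal, and $(S\to w)$ is in $\phi_*$.

Every failing block meets the final $S$. The blocks at depth $i$ of the recursion are disjoint, so at most $\min(2^i,k)$ of them fail. Summing over $0\le i\le\lceil\log n\rceil$ gives $O(g(k))$ failing blocks. Every processed block except the first is a child of a failing block. Q.E.D.

Our algorithms share the outer loop of *HL*. They differ in the procedure $F$ that turns a positive counterexample into a lead.

**The procedure *Learn*$(F)$**

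1. Let $\phi$ be empty.
2. Make an equivalence query with $\phi$. If it is confirmed, output $\phi$ and halt.
3. Apply $F$ to the counterexample, apply *Shrink* to the resulting lead, add the returned clause to $\phi$, and go to step 2.

**Lemma 3** *Suppose $F$ returns a lead whenever $\phi\subseteq\phi_*$ and its input is a positive counterexample. Suppose also that the teacher is candid or the leads are meaningful. Then Learn$(F)$ outputs a subset of $\phi_*$ that is $M$-equivalent to $\phi_*$. It makes at most $m+1$ equivalence queries, at most $m$ calls to $F$, and $O(I)$ requests outside $F$. These requests are meaningful if the leads are.*

Inductively $\phi\subseteq\phi_*$, so every counterexample is positive. The clause obtained from a lead $(U\to w)$ has its antecedents in the $\phi$-closed set $U$ and its consequent outside $U$. Thus $\phi$ does not imply it, and each iteration adds a new clause of $\phi_*$. Lemma 2 and (1) bound the requests. The last assertion holds because $M$ is closed under subsets. Q.E.D.

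### 4.2 A brute-force method

Section 5.4 of [3] leaves open how to cope with a teacher whose hints run in a cycle. Exhaustive search for a lead is enough.

**Theorem 4** *Every sentence, cyclic or not, can be learned up to $M$-equivalence in deterministic polynomial time with at most $m+1$ equivalence queries and $O(mn)$ requests, all meaningful.*

Given a positive counterexample $(A\to z)$, let $X=\mathrm{cl}_\phi(A)$ and request a hint for $(X\to w)$ for each $w\notin X$. These requests are meaningful because $X\subseteq\mathrm{cl}_*(A)$. Since $z\in\mathrm{cl}_*(X)-X$, the set $X$ is not $\phi_*$-closed. So some reply is *one step*, which gives a lead. Now apply Lemma 3, noting that $I=O(mn)$. Q.E.D.

### 4.3 The learning algorithm *BHL*

To find a lead faster, we maintain two sets $Y\subseteq W$. The set $Y$ is closed under the hypothesis but not under the target, while $W$ is closed under the target. We choose each request so that the reply *no* lowers $W$, and any hint raises $Y$, by at least half the gap between them.

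**The procedure *Bisect*$(A\to z)$**

1. Let $Y=\mathrm{cl}_\phi(A)$ and $W=V$.
2. Replace $Y$ by *Avoid*$(Y,W,z)$. Let $D=|W-Y|$, $U=Y$, and $w=z$.
3. For each $x\in W-U$ other than $w$, let $U_x$ be *Avoid*$(U,W,x)$. If some such $x$ has $|W-U_x|>D/2$, replace $(U,w)$ by $(U_x,x)$ and repeat this step.
4. Request a hint for $(U\to w)$.
   - If the reply is *one step*, return $(U\to w)$.
   - If the reply is *no*, let $W=U$ and go to step 2.
   - If the reply is a hint $x$, let $Y=U_x$ and $z=x$, and go to step 2.

**Lemma 5** *Suppose the teacher is candid, $\phi$ is acyclic and implied by $\phi_*$, and $(A\to z)$ is a positive counterexample. Then Bisect returns a lead in polynomial time, after at most $\lfloor\log n\rfloor+1$ requests.*

We show that on each entry to step 2,

$$Y\subseteq W,\qquad Y\text{ is }\phi\text{-closed},\qquad W\text{ is }\phi_*\text{-closed},\qquad z\in\mathrm{cl}_*(Y)-Y. \tag{2}$$

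This holds after step 1. Given (2), the set $W$ is $\phi$-closed and contains $z$. So the call to *Avoid* in step 2 is legitimate, it preserves (2), and $D\ge1$.

During step 3, the set $U$ is always the output of a call to *Avoid* with last arguments $W$ and $w$. By Lemma 1(b), each repetition strictly enlarges $U$, so there are at most $n$ repetitions. When step 3 ends, $U$ is $\phi$-closed, $Y\subseteq U\subseteq W-\{w\}$, and the following hold.

(i) $w\in\mathrm{cl}_\phi(U\cup\{u\})$ for every $u\in W-U$.

(ii) $|W-U|>D/2$.

(iii) $|W-U_x|\le D/2$ for every $x\in W-U$ other than $w$.

Also $\mathrm{cl}_*(U)\subseteq W$, because $W$ is $\phi_*$-closed. If the reply in step 4 is *one step*, then $(U\to w)$ is a lead.

Suppose the reply is *no*. If $\mathrm{cl}_*(U)$ contained some $u\in W-U$, it would contain $w$, by (i) and the fact that $\phi_*$ implies $\phi$. Hence $\mathrm{cl}_*(U)=U$, and setting $W=U$ preserves (2). By (ii), the new gap $|U-Y|$ is less than $D/2$.

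Suppose the reply is a hint $x$. Then $x\in\mathrm{cl}_*(U)-U\subseteq W-U$ and $x\neq w$, so $U_x$ has been computed. It is a $\phi$-closed subset of $W$ that contains $U$ and omits $x$. Therefore $x\in\mathrm{cl}_*(U_x)-U_x$, and setting $(Y,z)=(U_x,x)$ preserves (2). By (iii), the new gap is at most $D/2$.

Thus each request other than the last at least halves $D$. Since $1\le D\le n$, the bound on requests follows. Each request is preceded by $O(n^2)$ calls to *Avoid*, so the time is polynomial. Q.E.D.

Let *BHL*, the Bisecting Horn Learner, be *Learn*(*Bisect*).

**Theorem 6** *Let $\phi_*$ be a positive acyclic Horn sentence with $m$ clauses and size $s$ over $n$ variables. With any candid teacher, BHL finds a subset of $\phi_*$ that is $M$-equivalent to $\phi_*$. In particular, if $M=2^V$, it finds a logically equivalent sentence with any teacher. It is deterministic, runs in time polynomial in $n$ and $s$, and makes at most $m+1$ equivalence queries and $O(s\log(2mn/s))$ requests for hints.*

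Every subset of $\phi_*$ is acyclic and implied by $\phi_*$, so Lemmas 3 and 5 apply. The calls to *Bisect* make at most $m\log 2n$ requests in all, which is at most $I$ by (1). Q.E.D.

### 4.4 Example of *BHL*

Suppose $\phi$ is the chain $y_1\to y_2\to\cdots\to y_8$, the target has the further clause $(a\to y_6)$, and the counterexample is $(a\to y_8)$.

At first $Y=\{a\}$ and $D=8$. Step 3 ends with $w=y_5$, and the request is $(a\wedge y_6\wedge y_7\wedge y_8\to y_5)$. The reply is *no*, so $W$ becomes $\{a,y_6,y_7,y_8\}$ and $D$ becomes 3. The next request is $(a\wedge y_8\to y_7)$, and the reply is the hint $y_6$. The third request is $(a\wedge y_7\wedge y_8\to y_6)$, which is answered *one step*. *Shrink* then returns $(a\to y_6)$.

For comparison, take a chain on $y_1,\dots,y_t$ together with $t$ clauses $(a_i\to y_1)$. After teaching the chain, the teacher can give *HL* each counterexample $(a_i\to y_t)$, followed by the hints $y_{t-1},\dots,y_1$. Then *HL* makes $\Omega(s^2)$ requests, while *BHL* makes $O(s\log s)$.

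## 5 Extensions of *BHL*

### 5.1 Incremental learning

Now let the learner start from a sentence $\phi_0$ that may contain *incorrect* clauses, that is, clauses not implied by $\phi_*$. The method of [3] tests the clauses of a faulty derivation one at a time. With a candid teacher we can use binary search, in the way Rivest and Schapire [18] process counterexamples for automata.

**Lemma 7** *Given a candid teacher and a clause $(A\to z)$ implied by $\phi$ but not by $\phi_*$, an incorrect clause of $\phi$ can be found in polynomial time with at most $\lceil\log n\rceil$ requests.*

Let forward chaining under $\phi$ from $A$ add the variables $x_1,\dots,x_t=z$, and let $A_i=A\cup\{x_1,\dots,x_i\}$. We know that $z\notin\mathrm{cl}_*(A_0)$ and $z\in\mathrm{cl}_*(A_t)$. Binary search with requests $(A_i\to z)$ finds an $i$ such that $z\notin\mathrm{cl}_*(A_{i-1})$ and $z\in\mathrm{cl}_*(A_i)$. Then $x_i\notin\mathrm{cl}_*(A_{i-1})$, so the clause that added $x_i$ is incorrect. Q.E.D.

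Let $r$ be the number of incorrect clauses of $\phi_0$. Let $\Delta$ be the set of clauses of $\phi_*$ not implied by the remaining clauses of $\phi_0$. When $M=2^V$, the number $r+|\Delta|$ is the distance $d(\phi_0)$ of [3].

**Theorem 8** *Suppose the teacher is candid and $\phi_0\cup\phi_*$ is acyclic. Starting from $\phi_0$, a sentence $M$-equivalent to $\phi_*$ can be found in deterministic polynomial time with at most $r+|\Delta|+1$ equivalence queries and*

$$O\Big(r\log n+\sum_{C\in\Delta}g(\mathrm{length}(C))\Big)$$

*requests.*

We keep $\phi\subseteq\phi_0\cup\phi_*$, so $\phi$ is acyclic. On a negative counterexample we delete the clause found by Lemma 7. On a positive counterexample we run *Bisect*, but interrupt it in two cases:

- The reply is *no* and $z$ is outside the new $W$. In this case let $v=z$.
- The reply is a hint $x$ outside $W$. In this case let $v=x$.

Until an interruption, $Y\subseteq W$ are $\phi$-closed and $z\in(W\cap\mathrm{cl}_*(Y))-Y$. This suffices for the calls to *Avoid*, for (i)–(iii), and for the halving of $D$. So within $\lfloor\log n\rfloor+1$ requests we reach a lead or an interruption. From a lead, *Shrink* obtains a clause of $\phi_*$ not implied by $\phi$, and we add it.

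At an interruption, $v\in\mathrm{cl}_*(W)-W$. Let $V=W_0\supset W_1\supset\cdots\supset W_t=W$ be the successive values of $W$, where $W_i$ arose from the reply *no* to $(W_i\to w_i)$. Choose $i$ with $v\in W_{i-1}-W_i$. Since $v\in\mathrm{cl}_*(W_i)$ and $w_i\notin\mathrm{cl}_*(W_i)$, we have $v\ne w_i$, and $\phi_*$ does not imply $(W_i\cup\{v\}\to w_i)$. By (i), $\phi$ does imply this clause. We apply Lemma 7 to it and delete the clause found.

Only incorrect clauses are ever deleted. Hence each counterexample leads to the deletion of one of the $r$ incorrect clauses or to the addition of a new member of $\Delta$. The bounds follow from Lemmas 2 and 7 and from (1). Q.E.D.

### 5.2 Meaningful requests

We now drop the assumption that the teacher is candid. We fix the antecedents to be $X=\mathrm{cl}_\phi(A)$, which is in $M$, and follow hints downward from $z$. Random sampling shortens the descent, as in Aldous's method for local search [1].

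The difficulty is that the order of precedence is unknown, and the teacher sees the sample before choosing the hints. We therefore save hints from one call to the next, and charge each long descent to the new pairs of the order that it reveals. Sampling and the counting of related pairs are also used in incremental cycle detection; see Bernstein and Chechik [10].

**The procedure *Descend*$(A\to z)$**

Let $\prec$ be the transitive closure of the pairs recorded in earlier calls. Let $\nu$ be the number of variables occurring in those pairs.

1. Let $X=\mathrm{cl}_\phi(A)$ and $w=z$.
2. Make $\lceil\sqrt{\nu\ln n}\,\rceil$ independent uniform draws from these $\nu$ variables. For each drawn $v\notin X$, request a hint for $(X\to v)$. Let $R$ be the set of those $v$ for which the reply is not *no*.
3. While some $v\in R$ satisfies $v\prec w$, replace $w$ by $v$.
4. Request a hint for $(X\to w)$. If the reply is *one step*, return $(X\to w)$. If it is a hint $x$, record the pair $(x,w)$, replace $w$ by $x$, and go to step 3.

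**Theorem 9** *Let $\phi_*$ be acyclic, with $h\le\min(m,n)$ distinct consequents. For every meaning structure and every teacher, Learn(Descend) outputs a sentence $M$-equivalent to $\phi_*$ in polynomial time. It makes at most $m+1$ equivalence queries, and all its requests are meaningful. The expected number of requests is $O(I+m\sqrt{h\log n})$.*

Consider one call, and let $T=\mathrm{cl}_*(X)-X$. All requests are meaningful because $X\subseteq\mathrm{cl}_*(A)$. Hence $R$ consists of exactly the drawn variables in $T$, and $w$ stays in $T$.

Every member of $T$ is a consequent of $\phi_*$, and in each recorded pair the first variable precedes the second. So $\prec$ is always a strict partial order on at most $h$ variables. Each new value of $w$ precedes the old one, and therefore the call returns a meaningful lead after at most $n$ executions of step 4. By Lemma 3, it remains only to count the requests in *Descend*.

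Step 2 makes $O(m\sqrt{h\log n})$ requests in all. For step 4, let $K=2\sqrt{h\ln n}$. Call an execution of *Descend* *bad* if some variable has at least $K$ $\prec$-predecessors in $T$ and none of them is drawn. Both $T$ and $\prec$ are fixed before the draws. If $\nu=0$ the call is not bad. Otherwise, given the preceding dialogue, it is bad with probability at most

$$n\exp\big(-(K/\nu)\sqrt{\nu\ln n}\big)\le 1/n .$$

Thus bad calls contribute at most $m$ expected executions of step 4.

Consider a call that is not bad, and let $w_1,\dots,w_L$ be the values of $w$ at its requests in step 4. By step 3, no $w_i$ has a $\prec$-predecessor in $R$. So each $w_i$ has fewer than $K$ $\prec$-predecessors in $T$, and fewer than $KL$ pairs among the $w_i$ were related before the call. After the call, all $L(L-1)/2$ of these pairs are related in the transitive closure of the recorded pairs. If $L\ge4K+1$, the order therefore gains at least $KL$ pairs.

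The order never has more than $h^2/2$ pairs. So the sum of $L$ over calls that are not bad is at most

$$m(4K+1)+\frac{h^2}{2K}=O(m\sqrt{h\log n}),$$

where we have used $h\le m$. Q.E.D.

In terms of size alone, when $n\le s$, this replaces the $O(s^2)$ requests of *HL* by $O(s^{3/2}\sqrt{\log s})$.

### 5.3 Meaningful requests with unlimited time

The extra term in Theorem 9 disappears if running time is ignored. To show this we combine weighted halving [16] with the use of average positions to learn an order, as in Bei, Chen, and Zhang [8]. We need Grünbaum's theorem [13]: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Theorem 10** *With no limit on time, a deterministic learner can learn every acyclic sentence up to $M$-equivalence with at most $m+1$ equivalence queries and $O(I)$ requests, all meaningful.*

Give each clause of length $k$ the weight $1/\big(n^2\binom{n-1}{k-1}\big)$. These weights sum to 1. Give each sentence the product of the weights of its clauses. Then all sentences together weigh at most $e$, and by (1) the weight of $\phi_*$ is $2^{-O(I)}$.

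Maintain the set $\mathcal F$ of sentences that agree with the implications and non-implications established so far. Here a hint $x$ for $(X\to w)$ establishes $(X\to x)$. Maintain also the polytope $P$ of points $p\in[0,1]^V$ that satisfy $p_x\le p_w$ for every such hint. These inequalities involve only consequents of $\phi_*$ and agree with a linear order, so $P$ has volume at least $1/h!$.

Given a positive counterexample $(A\to z)$, let $X=\mathrm{cl}_\phi(A)$. Let $Q$ be the set of $w\notin X$ such that the sentences implying $(X\to w)$ have at least half the weight of $\mathcal F$. It contains $z$. Choose $w\in Q$ with the least coordinate in the centroid of $P$, and request a hint for $(X\to w)$. Update $\mathcal F$, $P$, and $Q$, and repeat until the reply is *one step*.

The reply *no*, or a hint outside $Q$, at least halves the weight of $\mathcal F$. A hint $x\in Q$ imposes $p_x\le p_w$, while the centroid satisfies $p_x\ge p_w$. It therefore multiplies the volume of $P$ by at most $1-1/e$. Over the whole run there are $O(I+h\log h)=O(I)$ replies of these kinds. Lemma 3 completes the proof. Q.E.D.

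## 6 Appendix A: A lower bound for acyclic sentences

In the appendices the learner may be randomized, and its hypotheses need not be acyclic. We say it *needs more than $q$ queries* if, for some target of the stated kind and some teacher, it gives a correct output within $q$ queries with probability less than $2/3$. Queries of both types are counted. In the proofs we treat the final output as one extra equivalence query.

The first bound shows that Theorem 6 is optimal up to a constant factor. It follows the shattering arguments of Littlestone [16] and of Maass and Turán [17].

**Theorem 11** *Let $2\le k\le n/2$ and $1\le m\le(n/2k)^{k/2}$, and let $M=2^V$. Every learner needs $\Omega(mk\log(2n/k))=\Omega(I)$ queries for acyclic sentences with $m$ clauses of length $k$.*

Let $b=\lfloor\log(n/k)\rfloor$. Take $k$ disjoint blocks of $2^b$ variables, and index each block by $b$-bit strings. Each target clause takes its consequent from the first block and one antecedent from each other block. Its choices in the first $\lceil k/2\rceil$ blocks form its *address*. Fix $m$ distinct addresses. The remaining choices are described by

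$$d=m\lfloor k/2\rfloor b=\Omega(mk\log(2n/k))$$

secret bits. No consequent is an antecedent, so every reply to a request is *no* or *one step*.

Consider bit $i$ of the choice made by clause $j$ in block $t$. Form a *test clause* from the address of clause $j$, the variables of block $t$ whose $i$th bit is 1, and all variables in the other non-address blocks. The target implies this clause exactly when that secret bit is 1. Number the $d$ test clauses. The teacher answers an equivalence query with the first test clause on which the hypothesis is wrong. If there is none, we say the target has been *found*.

Fix a deterministic learner. Call the number of a returned test clause a *record* if it exceeds all numbers returned before. The dialogue so far determines all secret bits up to the latest record. So the next counterexample is either determined already or is the next record. It follows that a target found within $q+1$ queries is determined by the replies to at most $q$ requests and a set of at most $q$ records.

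The number of such targets is at most $2^q\sum_{i\le q}\binom di$. For $q\le d/10$ this is 1 if $d<10$, and at most $2^{0.57d}$ otherwise. In both cases it is at most $2^{d-1}$. Averaging over a uniform target and the learner's random choices gives the result. Q.E.D.

## 7 Appendix B: A lower bound for cyclic sentences

Acyclicity cannot be dropped from Theorem 6, and Theorem 4 is optimal up to a logarithmic factor.

**Theorem 12** *Fix $\alpha\ge1$ and let $M=2^V$. Consider a learner whose hypotheses and output have size bounded by a fixed polynomial in $n+s$. For infinitely many $n$ it needs $\Omega(mn/\log n)$ queries on targets with $m=\Theta(n^\alpha)$ clauses. This holds even if the graph of the target has only one cycle, of length two.*

Let $N$ be a large power of two and let $\ell=c\log N$, for an integer constant $c$. Let $J=2^a$ be the least power of two that is at least $(N\log N)^\alpha$. The variables are $z$, $z'$, and the following:

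- *address pairs* $p_{t,0},p_{t,1}$, for $1\le t\le a$;
- *key pairs* $e_{t,0},e_{t,1}$, for $1\le t\le\ell$;
- *tracks* $y_{i,0},\dots,y_{i,\ell}$, for $1\le i\le N$.

The *public* clauses are $(z\to z')$, $(z'\to z)$, and all clauses of the forms

$$(y_{i,t-1}\wedge e_{t,b}\to y_{i,t}),\qquad(y_{i,\ell}\to z),\qquad(y_{i,\ell}\to z'),\qquad(p_{t,0}\wedge p_{t,1}\to y_{i,0}).$$

Let $B_1,\dots,B_J$ be the sets that consist of one variable from each address pair. For each $j$ there is a *secret* clause $(B_j\to y_{\sigma(j),0})$, where the values $\sigma(j)$ are independent and uniform in $\{1,\dots,N\}$.

Then $n=\Theta(N\log N)$ and $m=\Theta(n^\alpha)$. For each fixed $c$ we have $n+s\le N^{\alpha+1}$ when $N$ is large. So we may choose $c$ such that every hypothesis has fewer than $2^\ell$ clauses.

We describe a teacher who consults $\sigma$ only through *tests* of the form "is $\sigma(j)=i$?", with at most one failed test per query. After a successful test, $j$ is *resolved* and is not tested again.

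Consider a request $(A\to w)$. If $A$ contains no $B_j$, no secret clause can be used. If $A$ contains a whole address pair, the public clauses give every $y_{i,0}$ in one step. In both cases a truthful reply for the public clauses is truthful for the target. Otherwise $A$ contains exactly one $B_j$, and there are three cases.

1. If $w$ is an address or key variable, the reply is *no*.
2. If $w$ is on track $i$, knowing whether $\sigma(j)=i$ suffices to reply.
3. Suppose $w=z$; the case $w=z'$ is symmetric. Whether the request is a one-step clause depends only on public clauses. It is implied exactly when the public clauses imply it or $A$ meets every key pair. If it is implied but is not a one-step clause, then $z'\notin A$, and there is a derivation ending $y_{i,\ell}\to z'\to z$. The teacher gives the hint $z'$. No test is needed.

Now consider an equivalence query $\psi$, and take the first unresolved $j$. There are $2^\ell$ sets $S$ consisting of $B_j$ and one variable from each key pair. The target implies each $(S\to z)$. If $\psi$ fails to imply one of them, the teacher returns it.

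Otherwise, for each $S$ some clause of $\psi$ has its antecedents in $S$ and its consequent outside $S$. Two different sets $S$ must share such a clause $(A\to w)$, so $A$ misses some key pair entirely. The hypothesis implies $(A\cup B_j\to w)$. The target can imply it only if $w$ is on track $\sigma(j)$. Thus at most one test either shows that this clause is a negative counterexample or resolves $j$. In the latter case the teacher tries the next unresolved index. When none remains, it gives any legal reply.

A correct output therefore requires every index to be resolved by the end of the extra equivalence query. Fix $j$, the other values of $\sigma$, and the learner's random choices. As long as the tests on $j$ fail, they follow a fixed sequence. So one of the first $N/32$ of them succeeds with probability at most $1/32$. By Markov's inequality, with probability at least $15/16$ this happens for at most half the indices. In that event a correct output requires at least $JN/64$ failed tests, and hence $\Omega(JN)=\Omega(mn/\log n)$ queries. Q.E.D.

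If we delete $z'$ and its clauses, the targets become acyclic. The same proof then applies to a teacher who says only "implied" in place of giving a hint. So the savings in Theorem 6 depend on the hints themselves, and cannot be had from the replies *no* and *one step* alone.

## 8 Appendix C: A lower bound for meaningful requests

We show that the exponent $1/2$ in Theorem 9 is optimal for polynomial time learners. By Theorem 10, the obstacle must be computational. Cryptographic assumptions were used against query learners in [3, Appendix B] and by Angluin and Kharitonov [5]. We use the representation of circuits by Horn clauses from the former.

### 8.1 Runs of a generator

Assume there is a one-way function secure against polynomial size circuits. Then there is a polynomial time computable map $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda+1}$ whose output on a uniform input such circuits distinguish from uniform only with negligible advantage [14].

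Let $K=2^\kappa$ be polynomial in $\lambda$. A *run* starts with a uniform seed $\sigma_0$ and uniform bits $b_1,\dots,b_\kappa$, and continues by

$$(\sigma_i,b_{\kappa+i})=G(\sigma_{i-1}).$$

Its $i$th *position* is $r_i=(b_{i+1},\dots,b_{i+\kappa})$.

Let $f$ be polynomially bounded. Replacing the first $f$ outputs of $G$ by uniform strings, one at a time, shows that $(b_1,\dots,b_{\kappa+f},\sigma_f)$ is indistinguishable from uniform. This is the forward security of the iterated generator; see Bellare and Yee [9]. For $i\le f-\kappa$, the bits of $r_i$ are disjoint from those of $r_f$. We obtain the following fact.

$(*)$ A polynomial size circuit given $(r_f,\sigma_f)$ outputs a pair $(i,r_i)$ with $0\le i\le f-\kappa$ with probability at most $1/K$ plus a negligible function of $\lambda$.

### 8.2 A reduction

**Theorem 13** *Assume one-way functions secure against polynomial size circuits exist. Fix $\alpha\ge1$ and $\epsilon>0$. There is an infinite family of acyclic targets with meaning structures, having $m=\Theta(n^\alpha)$ clauses of bounded length, on which every polynomial time learner needs more than $mn^{1/2-\epsilon}$ queries when $n$ is large.*

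**The targets.** Take a circuit for $G$ whose gates have one or two inputs. Let it have $\gamma$ wires, counting the inputs, where $\gamma$ is polynomial in $\lambda$. Let $K=2^\kappa=\Theta(\lambda^c)$ for a constant $c$ chosen below. Let $E=K/32$ and $L=E\kappa$.

For each *layer* $i=0,\dots,L$ and each $r\in\{0,1\}^\kappa$ there is a *cell* $(i,r)$. It has a variable for each wire and each of the two values of that wire. For each gate and each setting of its inputs, a clause derives the corresponding output variable from the input variables.

For $i<L$, further clauses pass the new seed to the next layer. They say that if in cell $(i,r)$ bit $t$ of the new seed is $v$ and the extra output bit is $b$, then in cell $(i+1,r')$ input bit $t$ is $v$. Here $r'$ is $r$ with its first bit removed and $b$ appended. All the clauses so far are *public* and have length at most 3.

The cells contain $2\gamma K(L+1)$ variables. Add equally many *trigger* variables, and let $n$ be the total. Let $J=\lceil n^\alpha/\lambda\rceil$. For large $\lambda$ we can fix distinct sets $B_1,\dots,B_J$ of $\lceil\alpha\rceil$ triggers each.

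For each $j$ choose an independent run. Add $\lambda$ *secret* clauses with antecedents $B_j$, whose consequents spell that run's $\sigma_0$ on the inputs of cell $(0,r_0)$. The target is acyclic and has $m=J\lambda+O(n)=\Theta(n^\alpha)$ clauses.

Let $T_j=\mathrm{cl}_*(B_j)$. Its triggers are exactly $B_j$. In layer $i$ it contains exactly the variables of cell $(i,r_i)$ that describe the computation of $G(\sigma_i)$ in run $j$. So its part in layers $f$ and above can be computed from $(r_f,\sigma_f)$. Let $M$ consist of all subsets of the sets $T_j$. This is a meaning structure.

**The teacher.** Certain queries will *visit* an index $j$, and a visit may name a cell as its *guess*. The guess is *right* if $T_j$ meets that cell. An index is *open* until it has had $E$ visits or a right guess. Let $f_u=L-u\kappa$. At the $u$th visit to an index, the layers $0,\dots,f_u$ are *hidden*.

Consider a request $(A\to w)$. If $A$ contains no $B_j$, the teacher replies from the public clauses. If the triggers in $A$ properly contain some $B_j$, the request is meaningless and the reply is *no*. Otherwise the triggers in $A$ are exactly some $B_j$, and the teacher proceeds as follows.

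- If $A\cup\{w\}\not\subseteq T_j$, it replies *no*. This is legal, since either the request is meaningless or $w\notin T_j=\mathrm{cl}_*(A)$.
- Otherwise, if the request is a one-step clause, it replies *one step*.
- Otherwise it takes the first clause with consequent $w$ and antecedents in $T_j$, and returns the first antecedent outside $A$. By acyclicity that clause extends to a derivation-DAG, so the hint is legal.

If $j$ is open, this request is a visit to $j$, say the $u$th. If $A\cup\{w\}$ has a variable in a hidden layer, the guess is the cell of the first such variable. When the guess is wrong, the reply is *no*. When there is no guess, the reply depends on run $j$ only through layers $f_u$ and above. This is because any clause with consequent $w$ is then public and has its antecedents in those layers.

On an equivalence query $\psi$, the teacher visits the first open index $j$, say for the $u$th time, and computes $\mathrm{cl}_\psi(B_j)$.

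- If this set has no variable in layer $f_u$, the teacher returns the positive counterexample $(B_j\to w)$, where $w$ is the first variable of $T_j$ in that layer.
- Otherwise let $w$ be its first variable in layer $f_u$. The guess is the cell of $w$. If the guess is wrong, the teacher returns the negative counterexample $(B_j\to w)$. If it is right, the teacher goes on to the next open index.

When no index is open, the teacher gives any legal reply.

**The probability of a right guess.** Fix $j$ and $1\le u\le E$. If the $u$th visit to $j$ occurs, then all earlier guesses about $j$ were wrong. Given that fact, all earlier replies can be computed in polynomial time from the other runs and from layers $f_{u-1}$ and above of $T_j$.

Now consider a circuit that is given $(r_f,\sigma_f)$ for run $j$, with $f=f_{u-1}$. It generates the other runs and the learner's random choices. It simulates the dialogue up to the learner's time bound, treating every guess about $j$ as wrong, and outputs the guess at the $u$th visit. Whenever the real $u$th visit occurs and makes a right guess, the simulation agrees with the real dialogue up to that point. It then outputs a pair $(i,r_i)$ with $i\le f_u=f-\kappa$. By $(*)$, this has probability at most $1/K$ plus a negligible amount.

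Summing over $u$, index $j$ receives a right guess with probability at most $1/20$ when $\lambda$ is large. By Markov's inequality, with probability at least $9/10$ at least half the indices never receive one.

**The number of queries.** If the output is correct, no index is open after the extra equivalence query. Each index without a right guess has then had $E$ visits. Each query makes at most one visit without a right guess. So, except with probability $1/10$, a correct output requires at least

$$JE/2-1=\Omega(mK/\lambda)$$

queries. Finally, $n=\Theta(\gamma K^2\log K)$. For a sufficiently large constant $c$, the ratio of $K/\lambda$ to $n^{1/2-\epsilon}$ tends to infinity. Q.E.D.

## 9 Comments

We have shown that positive acyclic Horn sentences can be learned in polynomial time with $O(s\log(2mn/s))$ queries, and that this is optimal in the range of Theorem 11. In terms of size alone, with $n\le s$, the worst case for polynomial time learners is $\Theta(s\log s)$. It rises to $s^{2-o(1)}$ when one cycle is allowed. For acyclic targets with only meaningful requests answered, the optimal exponent is $3/2$, assuming one-way functions.

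Like binary search in graphs [11], *Bisect* chooses a query for which every reply halves the search space. It uses little about the hint. Lemma 5 remains true if the teacher may return any consequence of the antecedents other than the antecedents themselves and the variable asked about.

Some questions remain. We do not know whether the bound of Theorem 9 can be attained deterministically in polynomial time, or whether its factor $\sqrt{\log n}$ is needed. The incremental bound assumes that the initial and target sentences are jointly acyclic. We have not treated negative clauses.

## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11:403–413, 1983.

[2] D. Angluin. *Debugging a DAG efficiently.* Technical Report, Yale University Computer Science Dept., TR-591, 1987.

[3] D. Angluin. *Learning propositional Horn sentences with hints.* Technical Report, Yale University, YALEU/DCS/RR-590, 1987.

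[4] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[5] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Computer and System Sciences*, 50:336–355, 1995.

[6] M. Arias, J. L. Balcázar, and C. Tîrnăucă. Learning definite Horn formulas from closure queries. *Theoretical Computer Science*, 658:346–356, 2017. arXiv:1503.09025.

[7] H. Arimura. Learning acyclic first-order Horn sentences from entailment. In *Proc. 8th International Workshop on Algorithmic Learning Theory*, 1997.

[8] X. Bei, N. Chen, and S. Zhang. On the complexity of trial and error. In *Proc. 45th ACM Symposium on Theory of Computing*, 2013.

[9] M. Bellare and B. Yee. Forward-security in private-key cryptography. In *Topics in Cryptology, CT-RSA*, 2003.

[10] A. Bernstein and S. Chechik. Incremental topological sort and cycle detection in $\tilde O(m\sqrt n)$ expected total time. In *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms*, 2018.

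[11] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal. Deterministic and probabilistic binary search in graphs. In *Proc. 48th ACM Symposium on Theory of Computing*, 2016. arXiv:1503.00805.

[12] M. Frazier and L. Pitt. Learning from entailment: an application to propositional Horn sentences. In *Proc. 10th International Conference on Machine Learning*, 1993.

[13] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Mathematics*, 10:1257–1261, 1960.

[14] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 28:1364–1396, 1999.

[15] U. Junker. QuickXplain: preferred explanations and relaxations for over-constrained problems. In *Proc. AAAI-04*, 2004.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

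[17] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[18] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

[19] M. Wild. A theory of finite closure spaces based on implications. *Advances in Mathematics*, 108:118–139, 1994.
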